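\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\lr}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{A Short Proof of the Variable-Momentum Inequality for Monotone Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Rahimi Baghbadorani, Mohajerin Esfahani and Grammatico is an energy inequality for the adaptive Golden Ratio Algorithm (aGRAAL) with variable momentum. We observe that both momentum parameters cancel from this inequality, and we prove what remains by one subgradient estimate for a single convex function. The proof covers every momentum sequence, including steps without momentum. The cancellation also identifies the averaging weights that give their switching algorithm an ergodic $\mathcal O(k^{-1})$ rate. An example in $\mathbb R^3$, with an operator that is monotone and Lipschitz on the feasible set, shows that the rate can fail with the original weights.
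\end{abstract}

\section{Introduction}
Monotone variational inequalities (VIs) describe equilibria in games, saddle points, and minimizers of composite convex functions.

\textbf{Motivating example (Bilinear game).} The game $\min_y\max_z yz$ has the operator $F(y,z)=(z,-y)$. Since $\n{x-\la F(x)}^2=(1+\la^2)\n x^2$, every gradient step moves away from the equilibrium. Starting each step from an average of past iterates repairs this, but can slow progress on easier problems. It is therefore natural to vary the amount of averaging along the run.

We consider the problem
\begin{equation}\label{VI}
\text{find } x^*\in\dom g\quad\text{s.t.}\quad \lr{F(x^*),x-x^*}+g(x)-g(x^*)\ge0\quad\forall x\in\mathcal V,
\end{equation}
where $\mathcal V$ is a Euclidean space, $g$ is proper, lower semicontinuous and convex, and $F\colon\dom g\to\mathcal V$ is monotone. Fix $\alpha\in(1,\frac{1+\sqrt5}2]$, $\rho=\alpha^{-1}+\alpha^{-2}$, $\la_0,\bar\la>0$, $\theta_0=1$, and initial points $x^0,x^1\in\dom g$, $\bar x^0\in\mathcal V$. Given momentum parameters $\phi_k\in(1,\infty]$, the iteration is
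\begin{subequations}\label{iter}
\begin{align}
\la_k&=\min\Big\{\rho\la_{k-1},\ \frac{\alpha\theta_{k-1}}{4\la_{k-1}}\frac{\n{x^k-x^{k-1}}^2}{\n{F(x^k)-F(x^{k-1})}^2},\ \bar\la\Big\},\qquad \theta_k=\frac{\alpha\la_k}{\la_{k-1}},\label{step}\\
\bar x^k&=x^k-\frac{x^k-\bar x^{k-1}}{\phi_k},\qquad x^{k+1}=\prox_{\la_kg}\big(\bar x^k-\la_kF(x^k)\big).\label{update}
\end{align}
\end{subequations}
The middle term in \eqref{step} is $+\infty$ when its denominator vanishes. The closest earlier work is the following.

\textbf{aGRAAL \cite{malitsky}:} Here $\phi_k\equiv\alpha$. Malitsky proves an energy inequality, convergence, and an ergodic rate. Our test points for the two proximal steps and our use of the stepsize rule are his.

\textbf{Larger constant momentum \cite{abm,cly,stv}:} Alacaoglu, B\"ohm and Malitsky \cite{abm} and Chang, Li and Yang \cite{cly} analyze \eqref{update} with $\phi_k\equiv2$, and view the update of $\bar x^k$ as a relaxed step. We use this view too. Soe, Tam and Vetrivel \cite{stv} treat every constant in $(1,3)$. For constant momentum and stepsize, their relations (2.7) and (2.9) correspond to \eqref{chain} and \eqref{id1} below.

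\textbf{Hybrid algorithms \cite{source}:} Rahimi Baghbadorani, Mohajerin Esfahani and Grammatico choose $\phi_k\in\{\alpha,\infty\}$ in their Algorithm~1, and $\phi_k\in\{\alpha,\bar\phi\}$ with a large $\bar\phi$ in their Algorithm~2. The result they call their main theorem, \cite[Theorem~2.1]{source}, extends Malitsky's energy inequality to both. From it they derive an ergodic rate for Algorithm~2 \cite[Theorem~3.1]{source}.

\textbf{Contribution.} Section~\ref{sec:main} contains the entire proof of the main theorem. It rests on the same facts as the earlier proofs: proximal optimality, monotonicity, and the stepsize rule. The simplification lies in how they are combined. The proof in \cite{source} carries the momentum parameters through a sequence of eight relations. Like those in \cite{malitsky,cly,stv}, it introduces $\n{x^{k+1}-x}^2$ and then eliminates it with the identity for the norm of an affine combination. We need neither that quantity nor that identity. We prove one estimate without momentum parameters, and expanding two squares shows that it is the theorem.

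The later sections concern the ergodic rate and are not used in that proof. We do not recover \cite[Theorem~3.1]{source} as stated, because it is false in the setting of \eqref{VI} (Section~\ref{sec:example}). We prove it with corrected weights and an explicit lower bound on $\bar\phi$ (Section~\ref{sec:switch}).

\textbf{Notation.} We write
\[
p^k=x^{k+1}-\bar x^k,\quad d^k=x^{k+1}-x^k,\quad u^k=x^k-\bar x^k,\quad h_k=\tfrac{\theta_k}2\n{d^k}^2,\quad \gamma_k=1-\tfrac1{\phi_{k+1}}.
\]
Then $p^k=u^k+d^k$, and \eqref{update} gives
\begin{equation}\label{basic}
u^k=p^{k-1}/\phi_k,\qquad \bar x^{k+1}=\bar x^k+\gamma_kp^k,\qquad -p^k/\la_k\in F(x^k)+\partial g(x^{k+1}).
\end{equation}

\section{Preliminaries and Main Theorem}\label{sec:main}
Let $\Psi(x,y)=\lr{F(x),y-x}+g(y)-g(x)$. This function is convex in $y$, and monotonicity of $F$ says that $\Psi(x,y)\le-\Psi(y,x)$.

\begin{theorem}[Variable momentum in aGRAAL]\label{thm:main}
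Let $F\colon\dom g\to\mathcal V$ be monotone, and let the iterates satisfy \eqref{iter} with any momentum parameters. For all $k\ge2$ and $x\in\dom g$,
\begin{align}\label{main}
&\frac{\phi_{k+1}}{\phi_{k+1}-1}\n{\bar x^{k+1}-x}^2+\frac{\theta_k}2\n{x^{k+1}-x^k}^2+2\la_k\Psi(x,x^k)\nonumber\\
&\quad\le\frac{\phi_{k+1}}{\phi_{k+1}-1}\n{\bar x^k-x}^2+\frac{\theta_{k-1}}2\n{x^k-x^{k-1}}^2-\frac{\la_k\phi_k}{\la_{k-1}}\n{x^k-\bar x^k}^2\nonumber\\
&\qquad+\Big(\frac{\la_k\phi_k}{\la_{k-1}}-1-\frac1{\phi_{k+1}}\Big)\n{x^{k+1}-\bar x^k}^2-\Big(\frac{\la_k\phi_k}{\la_{k-1}}-\theta_k\Big)\n{x^{k+1}-x^k}^2.
\end{align}
\end{theorem}

\begin{proof}
Put $f=\Psi(x^k,\cdot)$ and $\Delta=F(x^k)-F(x^{k-1})$. By \eqref{basic}, the convex function $f$ has the subgradient $-p^k/\la_k$ at $x^{k+1}$ and the subgradient $\Delta-p^{k-1}/\la_{k-1}$ at $x^k$. Since $f(x^k)=0$ and $F$ is monotone,
\begin{equation}\label{chain}
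\Psi(x,x^k)\le\big[f(x^{k+1})-f(x)\big]+\big[f(x^k)-f(x^{k+1})\big]
\le\Big\langle\frac{p^k}{\la_k},x-x^{k+1}\Big\rangle+\Big\langle\frac{p^{k-1}}{\la_{k-1}}-\Delta,d^k\Big\rangle.
\end{equation}
Rule \eqref{step} gives $\la_k^2\n\Delta^2\le\theta_kh_{k-1}/2$, so $2\la_k\n\Delta\n{d^k}\le2\sqrt{h_{k-1}h_k}\le h_{k-1}+h_k$. Hence
\begin{equation}\label{core}
2\la_k\Psi(x,x^k)\le2\lr{p^k,x-x^{k+1}}+Q_k,\qquad Q_k:=\frac{2\la_k}{\la_{k-1}}\lr{p^{k-1},d^k}+h_{k-1}+h_k.
\end{equation}
This is \eqref{main}. Indeed, move all its squared norms to the right. The terms with $\theta_{k-1}$ or $\theta_k$ add up to $h_{k-1}+h_k$. On substituting $\bar x^{k+1}=\bar x^k+\gamma_kp^k$ and $p^k=u^k+d^k$, the others are
\begin{align}
\gamma_k^{-1}\big(\n{\bar x^k-x}^2-\n{\bar x^{k+1}-x}^2\big)-(2-\gamma_k)\n{p^k}^2&=2\lr{p^k,x-x^{k+1}},\label{id1}\\
\frac{\la_k\phi_k}{\la_{k-1}}\big(\n{p^k}^2-\n{u^k}^2-\n{d^k}^2\big)&=\frac{2\la_k}{\la_{k-1}}\lr{p^{k-1},d^k},\label{id2}
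\end{align}
which are the remaining terms of \eqref{core}.
\end{proof}

No Lipschitz assumption was used. The proof also covers $k=1$ if $x^1$ comes from a proximal step, which is assumed implicitly in \cite[(6)]{source}. Some such condition is necessary: for $g=0$, $F=\mathrm{Id}$ and $x=x^0=x^1=\bar x^0\ne0$, inequality \eqref{core} at $k=1$ would say $0\le(\theta_1/2-2)\n{d^1}^2$, which is false.

\textbf{Algorithm 1.} This algorithm allows $\phi_k=\infty$. The three terms of \eqref{main} containing $\phi_k$ are then undefined separately, and their sum is read as its limit, the right-hand side of \eqref{id2}. Likewise $\phi_{k+1}/(\phi_{k+1}-1)$ is read as $1/\gamma_k$. Since \eqref{core} contains no momentum parameter, these steps need no further argument.

\section{The Switching Algorithm}\label{sec:switch}
We now turn to summing the main inequality. By \eqref{core} and \eqref{id1},
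\begin{equation}\label{tele}
\n{\bar x^{k+1}-x}^2+2\gamma_k\la_k\Psi(x,x^k)\le\n{\bar x^k-x}^2+W_k,\qquad W_k:=\gamma_k\big(Q_k-(2-\gamma_k)\n{p^k}^2\big).
\end{equation}
The distances telescope under any switching, and $W_k$ does not depend on $x$. This suggests the weights $\gamma_k\la_k$. Products of a relaxation factor and a stepsize are also the averaging weights in projection and contraction methods \cite{cgh}.

\textbf{Algorithm 2.} Put $\beta=1/\alpha$ and $\eps=1/\bar\phi$. Call step $k$ \emph{small} if $\phi_k=\alpha$ and \emph{large} if $\phi_k=\bar\phi$. As in \cite{source}, discarded trial points are not counted as iterates. We always have $\theta_k\le\alpha\rho=1+\beta$. By \eqref{id2}, the test quantity \cite[(13)]{source} is
\[
T_k:=Q_k-(1+\eps)\n{p^k}^2,
\]
and the switching rule takes the following form.
\begin{itemize}
\item[(R1)] A large step is tried at the start and after each large step. After a small step $k$, one is tried if a running sum is nonpositive. This sum is $T_k+h_k-h_{k-1}$ plus the nonpositive terms $(\theta_j-1-\beta)\n{p^j}^2-\theta_j\n{u^j}^2$ of the small steps $j<k$ since the last rejection.
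\item[(R2)] A trial at step $m$ is kept if and only if $T_s+\dots+T_m\le0$, where $s$ is the last small step before $m$, or $s=1$ if there is none. Otherwise step $m$ is recomputed as a small step.
\end{itemize}

For $\hat x\in\dom g$ and $r>0$, let $\mathcal U=\{x\in\dom g:\n{x-\hat x}\le r\}$, and let $e_r(y)=\sup_{x\in\mathcal U}\Psi(x,y)$ be the restricted merit function \cite{nesterov,malitsky}. The average used in \cite{source} and the corrected average are, respectively,
\[
X_k=\frac{\sum_{i=1}^k\la_ix^i}{\sum_{i=1}^k\la_i},\qquad \widetilde X_k=\frac{\sum_{i=1}^k\gamma_i\la_ix^i}{\sum_{i=1}^k\gamma_i\la_i}.
\]

\begin{theorem}[Ergodic convergence]\label{thm:erg}
Suppose that \eqref{VI} has a solution and that $F$ is monotone and Lipschitz on bounded subsets of $\dom g$. Run Algorithm~2 with $\bar\phi^2\ge\max\{100,\,20\alpha/(\alpha-1)\}$. Then there is $M>0$ such that $e_r(\widetilde X_k)\le M/k$ for all $k\ge1$. If $\phi_k$ is eventually constant, the same conclusion holds for $X_k$.
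\end{theorem}

The proof is in the Appendix. For $\alpha=3/2$, the condition is $\bar\phi\ge10$.

\section{A Counterexample for the Original Weights}\label{sec:example}
To sum \eqref{main} with the weights $\la_k$, the argument in \cite{source} uses that $\n{\bar x^k-x}$ does not increase across a run of large steps. This cannot hold for every test point $x$, as one sees by taking the point where the run starts. The next result shows that the conclusion itself can fail.

\begin{proposition}[Failure of the stepsize weights]\label{prop}
Let $\alpha=3/2$, $\la_0=\bar\la=1$ and $\bar\phi\ge100$. Let $g$ be the indicator function of $\mathcal A=\mathbb R^2\times\{0\}$, and take $\hat x=0$, $r=1$. There are a monotone Lipschitz operator $F\colon\mathcal A\to\mathbb R^3$ with $F(0)=0$, and initial points, for which Algorithm~2 gives $\sup_k k\,e_r(X_k)=\infty$.
\end{proposition}

Here $F$ is defined on $\dom g$, as in \cite[Theorem~2.1]{source} and \cite{malitsky}. The example does not settle the narrower case in which $F$ must be monotone and Lipschitz on all of $\mathcal V$.

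The iterates will spiral slowly to the origin. The normal component of $F$ affects them only through the stepsizes. We use it to trigger large steps on one side of the spiral, which biases $X_k$.

\begin{proof}
Identify $\mathbb R^2$ with $\mathbb C$. Take $R_1>0$ sufficiently small, and put $\delta_n=R_n^3$, $R_{n+1}=R_ne^{-1/\delta_n}$ and $\eta=\delta_1$. The constants in $\mathcal O(\cdot)$ are absolute, as is $c>0$, which may change from line to line.

\textbf{(1) The planar field.} Let $\mu$ be the continuous nondecreasing function equal to $\delta_n^3$ on $[5R_{n+1},4R_n]$ and affine on $[4R_{n+1},5R_{n+1}]$, for $n\ge1$. Let $\omega(t)=\int_0^t\mu(v)\,dv/v$ for $t\le4R_1$, and extend both functions as constants beyond $4R_1$. Set $\kappa=\mu+\mathrm i\omega$ and $H(z)=\kappa(|z|)z$, with $H(0)=0$. Since $\log(R_n/R_{n+1})=1/\delta_n$,
\begin{equation}\label{annulus}
\mu=\delta_n^3,\qquad\omega=\delta_n^2+\mathcal O(\delta_n^3)\qquad\text{on }[R_n,4R_n].
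\end{equation}
On $[5R_{n+1},5R_n]$ we have $\mu\ge\delta_n^3$ and $\omega\le2\delta_n^2+\mu$. Thus $|\kappa|\le4\mu^{2/3}$ and $|\kappa|^2\le16\eta\mu$ everywhere. Off countably many circles, the Jacobian of $H$ in the polar frame at radius $t$ is
\[
\begin{pmatrix}\mu+t\mu'&-\omega\\ \omega+t\omega'&\mu\end{pmatrix},\qquad 0\le t\mu'\le5\eta^3,\quad 0\le t\omega'\le\mu.
\]
Its symmetric part is positive semidefinite and its norm is $\mathcal O(\eta^2)$. So $H$ is monotone and $\eta$-Lipschitz.

\textbf{(2) The run.} Write $x^k=(z^k,0)$, $\bar x^k=(\bar z^k,0)$ and $G_k=H(z^k)$; the bar does not denote conjugation. Start from $\bar z^0=z^0=3R_1$ and $z^1=z^0-G_0$. Call $j$ \emph{marked} if $100$ divides $j$, $\operatorname{Re}z^j\ge|z^j|/2$, and $|z^j|\in[2R_n,3R_n]$ for some $n\ge2$. Put $N_j=|G_j|$ if $j$ is marked and $N_j=0$ otherwise. Run Algorithm~2 with $(G_k,N_k)$ in place of $F(x^k)$. Part (4) supplies an operator with these values.

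We have $p^k=-\la_kG_k$ and $\la_k\le1$, so $|G_{k+1}-G_k|\le\eta(|G_k|+|G_{k-1}|)$. Induction gives $|G_{k+1}-G_k|\le3\eta|G_k|$. Hence $d^k=-(\ell_k+\mathcal O(\eta))G_k$, where $\ell_k=\la_k-\la_{k-1}/\phi_k$. For the rest of this part we omit errors $\mathcal O(\eta)$ and measure $h_k,T_k$ in units of $|G_k|^2$. This unit changes by a factor $1+\mathcal O(\eta)$ over $100$ steps. For both kept and trial steps,
\[
h_k=\frac{3\la_k}{4\la_{k-1}}\ell_k^2,\qquad T_k=h_{k-1}+h_k+(1-\eps)\la_k^2-\frac{2\la_k\la_{k-1}}{\phi_k}.
\]
Thus $T_k\ge-0.45$ for a small step, $T_k\ge-0.0002$ for a large step, and $T_k\ge0.97$ for a large step with $\la_k=1$. From (R2) and \eqref{step}, respectively, we obtain:
\begin{itemize}
\item[(a)] A step with $\la_k=1$ is small if $k=1$ or one of the preceding $100$ steps is small.
\item[(b)] If $N_k=N_{k-1}=0$, then $\la_k=\min\{\frac{10}9\la_{k-1},1\}$ exactly.
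\end{itemize}
So all steps before the first marked index are small with unit stepsize.

Suppose that a marked $j$ is preceded by three such steps. Then $\ell_{j-1}=\frac13$, $h_{j-2}=h_{j-1}=\frac1{12}$ and $T_{j-1}\le-\frac16$. By (R1), a large step is tried at $j$. It has $\la_j=\frac9{16}\ell_{j-1}^2=\frac1{16}$ and $T_j<0.1$, so it is kept. Next, $\la_{j+1}=\frac9{16}(\frac1{16}-\eps)^2>0.0015$. Since $(10/9)^{66}>1000$, facts (a) and (b) show that the steps from $j+67$ until the next marked index are again small with unit stepsize.

By induction, this description holds at every marked index. In particular, $\la_k\ge10^{-3}$ for all $k$, and every large step lies in $[j,j+66]$ for some marked $j$.

\textbf{(3) The spiral.} Let $\kappa_k,\mu_k$ be the values of $\kappa,\mu$ at $|z^k|$. As $|u^k|\le2|G_k|$, we have $z^k/\bar z^k=1+\mathcal O(|\kappa_k|)$. Using $|\kappa|^2\le16\eta\mu$, we get
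\begin{equation}\label{logs}
\log\frac{z^{k+1}}{\bar z^k}=-\la_k\big(\kappa_k+\mathcal O(\eta\mu_k)\big),\qquad
\log\frac{\bar z^{k+1}}{\bar z^k}=-\gamma_k\la_k\big(\kappa_k+\mathcal O(\eta\mu_k)\big).
\end{equation}
Therefore $|\bar z^k|^2-|\bar z^{k+1}|^2\ge c\mu_k|z^k|^2$. It follows that $|\bar z^k|$ decreases to zero and
\begin{equation}\label{summable}
\textstyle\sum_k\mu_k|z^k|^2=\mathcal O(1).
\end{equation}
Fix $n\ge2$, write $R=R_n$ and $\delta=\delta_n$, and consider the interval $I=\{k:1.5R\le|\bar z^k|\le3.5R\}$. For $k\in I$, up to factors $1+\mathcal O(\eta)$, the point $\bar z^k$ turns clockwise by $\gamma_k\la_k\delta^2$ and its log-modulus drops by $\gamma_k\la_k\delta^3$. So $|I|=\mathcal O(\delta^{-3})$. Between the radii $2.9R$ and $2.1R$ the iterates make at least $c/\delta$ turns. Each turn has at least $c/\delta^2$ consecutive iterates in the sector $\operatorname{Re}z\ge|z|/2$. Hence $I$ contains at least $c\delta^{-3}$ marked indices.

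\textbf{(4) The operator.} We claim that $|z^k-z^j|\ge c|G_j|$ for marked $j\in I$ and all $k\ne j$. Note that $|G_j|=\mathcal O(\delta^2R)$. If $k-1\notin I$, the two moduli differ by at least $R/3$.

Otherwise, measure cumulative clockwise angles from $z^j$ in units of $\delta^2$, up to errors $\mathcal O(\eta)$. By \eqref{logs}, $\bar z^{j-2}$ is at $-\frac43$, so for $k<j$ the position of $z^k$ is at most $-\frac13$. Also $\bar z^j$ is at $-\eps$, so for $k>j$ the position of $z^k$ is at least $\la_j/3-\eps\ge\frac1{48}-\frac1{100}$. This proves the claim when the cumulative angle is at most $\pi$ radians in absolute value. When it is larger, the log-moduli differ by at least $\delta$, and the claim holds again.

Let $Z$ be the set of iterates $z^k$ with unmarked index. With $c$ from the claim, define
\[
F(z,0)=\big(H(z),\ \min\{|H(z)|,\operatorname{dist}(z,Z)/c\}\big).
\]
This operator is Lipschitz and monotone on $\mathcal A$, vanishes at $0$, and satisfies $F(x^k)=(G_k,N_k)$. The tests never evaluate $F$ at a discarded point. Thus part (2) describes the run of Algorithm~2 on $F$.

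\textbf{(5) The gap.} The sum $\sum_{k\in I}\gamma_k\la_k\kappa_kz^k=\sum_{k\in I}(\bar z^k-\bar z^{k+1})$ is $\mathcal O(R)$. By \eqref{annulus} and $|I|=\mathcal O(\delta^{-3})$, this gives $\sum_{k\in I}\gamma_k\la_kz^k=\mathcal O(R\delta^{-2})$. Since $3\gamma_k$ is $1$ or $3-3\eps$,
\[
\sum_{k\in I}\la_kz^k=\mathcal O(R\delta^{-2})-(2-3\eps)\sum_{k\in I,\ k+1\text{ large}}\la_kz^k.
\]
Every index in the last sum is within $66$ of a marked one, so every term has positive real part. At least $c\delta^{-3}$ terms have $k+1$ marked, and their real parts are at least $R/2$. Consequently, for $m=\min I-1$ or $m=\max I$, the sum $S=\sum_{k=1}^m\la_kz^k$ satisfies $|S|\ge cR\delta^{-3}$.

Choose $z$ with $|z|=R$ such that $H(z)$ is a positive multiple of $S$, and let $\Lambda=\sum_{k=1}^m\la_k\le m$. Since $|z^k|\ge R$ for $k\le m$, \eqref{summable} gives $\Lambda\mu(R)R^2=\mathcal O(1)$. Therefore
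\[
\Lambda\,e_r(X_m)\ge\Lambda\,\Psi\big((z,0),X_m\big)=|H(z)|\,|S|-\Lambda\mu(R)R^2\ge\frac{cR^2}{\delta}-\mathcal O(1)=\frac c{R_n}-\mathcal O(1).
\]
The right-hand side tends to infinity with $n$.
\end{proof}

\section{Appendix}
\begin{proof}[Proof of Theorem~\ref{thm:erg}]
We first show that the partial sums of $W_k$ are bounded above. Put $\gamma=1-\beta<0.4$ and $P_k=\gamma\max\{h_k,\frac12\n{p^k}^2\}$. The hypothesis gives $\eps\le0.1$ and $\eps^2\le\gamma/20$.

Taking $x=x^k$ in \eqref{core} gives $Q_k\ge2\lr{p^k,d^k}=\n{p^k}^2+\n{d^k}^2-\n{u^k}^2$. Since $\n{p^k}^2\le2\n{d^k}^2+2\n{u^k}^2$ and $\theta_k\le2$, we obtain for $k\ge2$
\begin{equation}\label{lower}
T_k\ge0.8\n{d^k}^2-1.2\n{u^k}^2,\qquad P_k\le0.4\big(\n{d^k}^2+\n{u^k}^2\big).
\end{equation}
Let $s\ge2$ be a small step. There are three situations.

(i) \textbf{Step $s+1$ is small.} By \eqref{id2},
\[
W_s=\gamma h_{s-1}-\gamma\big[h_s+\theta_s\n{u^s}^2+(1+\beta-\theta_s)\n{p^s}^2\big].
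\]
The bracket is at least $h_s$. Since $\frac12\n{d^s}^2+\n{u^s}^2\ge\frac13\n{p^s}^2$, it is also at least $\frac{1+\beta}3\n{p^s}^2\ge\frac12\n{p^s}^2$. Thus $W_s\le P_{s-1}-P_s$.

(ii) \textbf{Steps $s+1,\dots,m$ are large, with $m>s$.} Summing over $s\le k\le m$, (R2) and \eqref{lower} give $\sum\n{d^k}^2\le1.5\sum\n{u^k}^2$. Hence
\[
\sum\n{p^k}^2\le5\sum\n{u^k}^2\le5\n{p^{s-1}}^2+5\eps^2\sum\n{p^k}^2.
\]
So $\sum\n{p^k}^2\le6\n{p^{s-1}}^2$, and therefore $1.6\n{u^m}^2\le9.6\,\eps^2\n{p^{s-1}}^2\le P_{s-1}$. Using (R2) and \eqref{lower} again,
\begin{equation}\label{partial}
\sum_{k=s}^{m-1}W_k=(1-\eps)\sum_{k=s}^{m-1}T_k\le-(1-\eps)T_m\le P_{s-1}.
\end{equation}

(iii) \textbf{As in (ii), and step $m+1$ is small.} Then $W_m\le\gamma T_m$. Since $\frac12\le\beta-\eps\le1$, relations \eqref{partial} and \eqref{lower} give
\[
\sum_{k=s}^mW_k\le-(\beta-\eps)T_m\le1.2\n{u^m}^2-0.4\n{d^m}^2\le P_{s-1}-P_m.
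\]

The bounds in (i) and (iii) telescope from one small step to the next, and \eqref{partial} covers an unfinished run. Thus $\sum_{k=s}^nW_k\le P_{s-1}$ for all $n\ge s$. If no step $s\ge2$ is small, (R2) gives $\sum_{k=2}^nW_k\le-(1-\eps)T_1$. In either case, for each fixed $a\ge2$, summing \eqref{tele} yields a constant $C_a$ with
\begin{equation}\label{sum}
\n{\bar x^{n+1}-x}^2+2\sum_{k=a}^n\gamma_k\la_k\Psi(x,x^k)\le\n{\bar x^a-x}^2+C_a\qquad(n\ge a,\ x\in\dom g).
\end{equation}

The remaining argument is that of \cite{malitsky}. Taking a solution for $x$ shows that $(\bar x^k)$ is bounded. So is $(x^k)$, by \eqref{basic} and $\gamma_k\ge\gamma$. Let $L>0$ be a Lipschitz constant of $F$ on the iterates. For $k\ge3$, the middle term of \eqref{step} is at least $\alpha^2/(4\bar\la L^2)$. As $\rho\ge1$, it follows that $\inf_k\la_k>0$.

Each $\Psi(\cdot,x^k)$ is bounded above on $\mathcal U$, because $F$ is bounded and $g$ is bounded below there. By \eqref{sum}, the sums $\sum_{k=1}^n\gamma_k\la_k\Psi(x,x^k)$ are therefore bounded above, uniformly in $n$ and $x\in\mathcal U$. Convexity of $\Psi(x,\cdot)$ and $\sum_{k=1}^n\gamma_k\la_k\ge n\gamma\inf_k\la_k$ give the rate for $\widetilde X_n$. If $\phi_k$ is eventually constant, choose $a$ beyond the last switch and divide \eqref{sum} by $\gamma_a$. The same reasoning then gives the rate for $X_n$.
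\end{proof}

\end{document}
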